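# Real-Time Scheduling of Time-Invariant Desalination Plants under Bounded Renewables: Attainable Profits and a One-Sixteenth Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A net-metered water desalination plant (WDP) that knows its renewable output in advance earns a profit that depends only on the billing-period total. We ask which functions of that total it can guarantee in real time. The plant is concave and time-invariant, and its water demand is slack. In each of $T$ periods, renewables lie in a known band of width $\Delta$ and are observed with a delay of $d$ periods.

For every concave profit target, we construct a policy with the least worst-case shortfall on two-level paths, which take only the values at the edges of the band. The policy reads its setpoints from the two ends of a list computed offline. On the whole band, it gives minimax regret up to an explicit interpolation error. When $d=0$, such lists attain every guarantee in terms of the total that any policy attains on two-level paths.

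A second explicit rule has regret at most $\frac1{16}(1+d/T)^2(\pi^+-\pi^-)T\Delta$ for every such plant and every path in the band, where $\pi^+$ and $\pi^-$ are the import and export prices. When $T+d$ is even, this constant is best possible. The worst case over plants of certainty-equivalent receding-horizon dispatch is then at least twice as large, for any forecaster that uses only the bands and past renewables.

## I. Introduction

Net metering lets a flexible load offset a renewable shortfall early in a billing period against a surplus later in it. Alahmed, Botterud, and Amin [1] worked out how a WDP should use this freedom when it combines a thermal desalination plant (TDP), a reverse osmosis desalination plant (RODP), and local renewables. Their optimal dispatch compares the total renewable output $s$ with four thresholds, and it earns a concave profit $\Pi^*(s)$.

The operator, however, learns $s$ only when the billing period ends. The real-time algorithm of [1] therefore applies the thresholds to a forecast of $s$. It performs well in simulations with accurate forecasts, but it comes with no quantitative guarantee for a period in which clouds arrive unpredictably.

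This paper asks what replaces the curve $\Pi^*$ in that situation. *Which profit curves can be guaranteed in real time, and how far below $\Pi^*$ must they lie?*

### A. Related Work

Threshold policies with a net-zero zone were derived for prosumers in [2] and for WDPs in [1]. Hydrogen production was added in [3], again with known renewables. Deferrable demand under net metering is scheduled in [4].

The closest real-time analyses are [5], [6]. They study the average and worst-case performance of a given shrinking-horizon controller with a quadratic objective. Regret-optimal controllers are known for linear-quadratic systems with energy-bounded disturbances [7]. For scalar systems with interval disturbances, linear control costs and convex state costs, affine policies minimize the worst-case cost [8]. That result does not cover regret, which need not be convex in the disturbances.

Optimal worst-case guarantees are also known for the newsvendor [9], for booking limits with linear fares [10], and for peak shaving [11]. Our case $d=T$ is a newsvendor problem, and its constant $1/4$ is classical. We know of no earlier exact solution for an arbitrary concave plant with observation delay, and of no earlier sharp bound over all such plants.

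We borrow three ideas:

- Equalizing regret over binary sequences and characterizing the attainable guarantees goes back to Cover [12]. See [13] for a quadratic game.
- A martingale marginal value certifies optimality in consumption problems [14].
- Our rounding step is systematic sampling [15].

### B. Main Contributions

The results hold for time-invariant concave plants with slack water demand and bands of equal width.

First, we solve the real-time problem exactly on two-level paths, for every horizon, delay, and concave profit target (Theorem 1). The solution includes a worst-case distribution of the weather. On the whole band, it determines the minimax regret up to an interpolation error (Corollary 1). For $d=0$, we characterize all attainable guarantees on two-level paths, concave or not (Theorem 2).

Second, we bound the value of foresight uniformly over plants (Theorem 3). A schedule fixed in advance can be forced to lose one quarter of the price spread times the uncertain energy $T\Delta$. Real-time dispatch reduces this fraction to $(1+d/T)^2/16$. For even $T+d$ the bound is sharp, and the algorithm of [1], with forecasts based on past renewables, has a worst case at least twice as large (Proposition 1).

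### C. Major Mathematical Symbols and Paper Organization

| Symbol | Description |
|---|---|
| $T,\ d,\ N=T-d$ | Horizon, delay, and number of usable observations |
| $g_t,\ s,\ \Delta$ | Renewable output, its total, and band width |
| $\omega_t,\ n,\ x_t$ | Normalized output, total, and dispatch signal |
| $M=(\pi^+-\pi^-)\Delta$ | Unit of money |
| $C,\ F$ | Normalized plant cost and its right derivative |
| $L,\ H$ | Real-time loss and hindsight loss |
| $[x]^+,\ [x]_{[a,b]}$ | $\max\{x,0\}$ and the projection of $x$ onto $[a,b]$ |

The model is in §II, the optimal policy in §III, and the uniform bound in §IV. A numerical example follows in §V and the conclusion in §VI. All proofs are in the Appendix.

## II. WDP Framework and Real-Time Dispatch Problem

### A. WDP Resources and Profit

Let $q_t$ be RODP consumption minus TDP generation in period $t\in\{1,\dots,T\}$. Let $u(q_t)$ be the largest water revenue, net of fuel cost, that is compatible with $q_t$.

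We assume only that $u$ is concave and continuous on a compact interval, and that it is the same in every period. This covers the plant of [1] with time-invariant parameters. As in [1], minimum output meets the water demand.

Omitting the fixed charge, the profit is
$$\Pi=\sum_t u(q_t)-P\Big(\sum_t q_t-s\Big),\qquad P(z)=\max\{\pi^+z,\pi^-z\},$$
where $s=\sum_t g_t$ and $\pi^+>\pi^-\ge0$. Its maximum for known $s$ is $\Pi^*(s)$, and the *regret* of a dispatch is $\Pi^*(s)-\Pi$.

### B. Renewables and Information

The operator knows that $g_t\in[\underline g_t,\underline g_t+\Delta]$, with $\Delta>0$. Put
$$\underline s=\sum_t\underline g_t,\qquad \omega_t=\frac{g_t-\underline g_t}{\Delta}\in[0,1],\qquad n=\sum_t\omega_t .$$
A path is *two-level* if every period is either *high* ($\omega_t=1$) or *low* ($\omega_t=0$).

A policy with delay $d\in\{0,\dots,T\}$ chooses its period-$t$ decision from $\omega_1,\dots,\omega_{t-d}$. The timing in [1] is $d=1$. Policies may randomize over bounded decisions, in which case we use their expected profit on each path.

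### C. Normalized Dispatch Problem

For $y\in\mathbb R$, let $q(y)$ attain
$$U(y)=\max_q\{u(q)-P(q-y)\}.$$
For the plant of [1], $q(y)$ is the dispatch that the threshold table assigns to the total $Ty$. We call $y$ a *signal* and write $y=\underline s/T+\Delta x$. Define
$$C(x)=\frac{U(\underline s/T)+\pi^+\Delta x-U(\underline s/T+\Delta x)}{M},$$
$$L(\mathbf x;n)=\sum_tC(x_t)+\Big[n-\sum_tx_t\Big]^+,\qquad H(n)=T\,C(n/T).$$
The *loss* of a dispatch with profit $\Pi$ is $\big(\Pi^*(\underline s)+\pi^+(s-\underline s)-\Pi\big)/M$.

**Lemma 1 (Reduction).** *The function $C$ is convex, $C(0)=0$, and its right derivative $F$ takes values in $[0,1]$. Moreover:*

1. *Dispatching $q(y_t)$ for any signals $y_t$ has loss at most $L(\mathbf x;n)$.*
2. *Any feasible dispatch has loss at least $L(\mathbf x;n)$, evaluated at $y_t=q_t$.*
3. *The hindsight optimum has loss $H(n)$.*

*Proof.* See Appendix A.

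We may therefore work with unconstrained signals and the loss $L$. A concave profit target becomes a convex loss target.

## III. Optimal Real-Time WDP Dispatch

### A. Optimal Dispatch Policy

Fix a convex sequence $h_0,\dots,h_T$ of target losses, and let $\hat h$ be its piecewise-linear interpolation. For $m=0,\dots,N$, define
$$\alpha_m=\min_{m\le n\le m+d}h_n,\qquad \beta_m=\min_{m\le n\le m+d}(h_n-n),\qquad \sigma_m=\alpha_m-\beta_m .$$
The number $\sigma_m$ will be the total signal when $m$ of the first $N$ periods are high. The *list policy* is built in three steps.

**Step 1: chords.** For $m=1,\dots,N$, put $\ell_m=\sigma_m-\sigma_{m-1}$ and $r_m=\alpha_m-\alpha_{m-1}$. We show in the proof that $\ell_m\in[0,1]$. Locate a chord of $C$ with horizontal length $\ell_m$ and rise $r_m$ by setting
$$b_m^0=\inf\{b:\ C(b+\ell_m)-C(b)\ge r_m\}\in[-\infty,\infty].$$

**Step 2: centering.** Slide each chord as little as possible so that it covers a common point $c$:
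$$b_m=[b_m^0]_{[c-\ell_m,\,c]},\qquad a_m=b_m+\ell_m .$$
Choose any $c$ for which
$$dc+\sum_{m=1}^Nb_m=\sigma_0. \tag{1}$$
A solution exists because the left side is continuous in $c$ and lies in $[Tc-N,Tc]$.

**Step 3: dispatch.** Use $x_t=c$ for $t\le d$. On a two-level path, answer the $i$-th high observation with $a_i$ and the $j$-th low observation with $b_{N+1-j}$.

On a general path, take fractions from both ends of the list. With $G_k=\omega_1+\dots+\omega_k$ and $k=1,\dots,N$, use
$$x_{k+d}=\int_{G_{k-1}}^{G_k}a_{\lceil\nu\rceil}\,d\nu+\int_{N-k+G_k}^{N-k+1+G_{k-1}}b_{\lceil\nu\rceil}\,d\nu. \tag{2}$$

Finally, let
$$R_m=d\,C(c)+\sum_{i\le m}C(a_i)+\sum_{i>m}C(b_i)-\alpha_m,\qquad R(h)=\max_{0\le m\le N}R_m .$$

**Theorem 1 (Optimal real-time dispatch).** *For every convex target $h$ and every delay $d$:*

1. *The list policy satisfies $L\le\hat h(n)+R(h)$ on every path in the band.*
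2. *There is a distribution on two-level paths under which every policy with delay $d$ has $\mathbb E[L-h_n]\ge R(h)$.*

*In particular, $h$ can be guaranteed on two-level paths if and only if $R(h)\le0$.*

*Proof.* See Appendix B.

**Corollary 1 (Minimax regret).** *Take $h_n=H(n)$. The minimax regret on two-level paths equals $MR(h)$. On the whole band, both the minimax regret and the worst-case regret of the list policy lie in $[MR(h),\,MR(h)+M\varepsilon]$, where*
$$\varepsilon=\max_{[0,T]}(\hat h-H)\le\tfrac14 .$$
*If $F$ is $\gamma$-Lipschitz on $[0,1]$, then $\varepsilon\le\gamma/(8T)$.*

*Proof.* See Appendix B.

The two minimax values can differ. Take $T=2$, $d=0$, and a linear RODP with normalized range $[0.4,0.6]$ whose marginal value lies strictly between the grid prices. The dispatch $x_t=0.4+0.2\,\omega_t$ has no regret on two-level paths. After $\omega_1=1/2$, however, no first setpoint is optimal for both extreme continuations.

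### B. Dispatch Properties and Economic Insights

- **Offline computation.** The list requires $N$ monotone scalar searches and the piecewise-linear equation (1). Nothing is optimized in real time.
- **Order independence.** On two-level paths, permuting the first $N$ periods only permutes the setpoints. Water output, fuel use, and the bill are unchanged.
- **Parallel chords.** For regret with $d=0$, Step 1 seeks the unit chord of $C$ parallel to the chord over $[(m-1)/T,m/T]$. Wherever Step 2 leaves that chord in place, one more high period changes $L$ and $H$ by the same amount.
- **Other criteria.** If $\Pi^*>0$, the best competitive ratio on two-level paths is the largest $\kappa$ for which the profit target $\kappa\Pi^*$ has $R\le0$.

### C. All Attainable Guarantees without Delay

When $d=0$, the convexity of the target can be dropped.

**Theorem 2 (Attainable guarantees).** *Let $d=0$, and let $V_0,\dots,V_T$ be real numbers. Some policy has loss at most $V_n$ on every two-level path with total $n$, for all $n$, if and only if there are $b_1\le\dots\le b_T$ with $\sum_i b_i=0$ and*
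$$\sum_{i\le n}C(b_i+1)+\sum_{i>n}C(b_i)\le V_n,\qquad n=0,\dots,T. \tag{3}$$

*Proof.* See Appendix C.

A general policy has exponentially many decisions, but $T$ numbers suffice for any guarantee stated in terms of the total. For example, an operator may demand a small regret when the total is near a forecast and accept a larger one elsewhere. Feasibility of any such demand on two-level paths is decided by the convex system (3).

## IV. The Value of Foresight and a Special Case

### A. A Bound for All Plants

Let $[\underline s_t,\overline s_t]$ be the interval of totals that remain possible given $g_1,\dots,g_{t-d}$, for $t=0,\dots,T$. Define
$$\Theta_t=\underline s_t+\frac{\Pi^*(\overline s_t)-\Pi^*(\underline s_t)-\pi^-(\overline s_t-\underline s_t)}{\pi^+-\pi^-}.$$
This planning total equals $\overline s_t$ if the plant is sure to import and $\underline s_t$ if it is sure to export. The *revision rule* uses the signals
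$$y_t=\frac{\Theta_0}{T}+\Theta_t-\Theta_{t-1}. \tag{4}$$
It spreads the initial plan evenly and applies each later revision in full at once. Receding-horizon dispatch instead spreads each revision over the remaining periods.

**Theorem 3 (One-sixteenth law).** *For every plant in §II, every $T$ and $d$, and every path in the band, the revision rule satisfies*
$$\Pi^*(s)-\Pi\ \le\ \frac1{16}\Big(1+\frac dT\Big)^2(\pi^+-\pi^-)\,T\Delta. \tag{5}$$

*Proof.* See Appendix D.

The bound needs no smoothness or curvature assumption, and it holds path by path. Under any distribution supported on the band, it therefore bounds the expected value of perfect information. It also bounds the suboptimality of (4) in the multistage stochastic program of [1].

**Proposition 1 (Sharpness).** *Fix $T$, $d$, the bands and the grid prices, and put $B=\lfloor(T+d)^2/4\rfloor/T$. Consider RODP-only plants with strictly concave conversion.*

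1. *The supremum of their minimax regrets is at least $MB/4$.*
2. *Fix a forecaster that is a function of the bands and $g_1,\dots,g_{t-d}$. The supremum of their worst-case regrets under the receding-horizon dispatch [1, Algorithm 1] is at least $MB/2$.*

*Proof.* See Appendix E.

The number $MB/4$ equals the right side of (5) when $T+d$ is even, and is smaller by $M/(16T)$ otherwise. Part 2 compares worst cases over plants and does not assert a factor of two for each plant.

### B. Quadratic Plants

For a quadratic plant without delay, the interpolation error can be removed.

**Proposition 2 (Quadratic plant).** *Let $d=0$, and let $F$ be affine with slope $\gamma>0$ on $[-\frac12,\frac32]$. The minimax regret on the whole band is $M\gamma(T^2-1)/(24T)$. With $e_t=\omega_t-\frac12$, it is attained by*
$$x_t=\frac12+\frac1T\Big(t\,e_t+\sum_{k<t}e_k\Big). \tag{6}$$

*Proof.* See Appendix F.

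For comparison, following the renewables with $x_t=\omega_t$ loses $M\gamma T/8$ when half the periods are high and half are low. This is more than three times the minimax regret.

## V. Numerical Results

We evaluate the formulas for the RODP of [1] operating alone. Its marginal value is $300-3.73q$ dollars per MWh at $q\in[0,35.7]$ MW. We use the peak prices $\pi^+=400$ and $\pi^-=100$ dollars per MWh, hourly billing, and $T=6$. The band is 12 MW wide and centered at $50/3.73\approx13.4$ MW. Thus $M=600$ dollars, and $F(x)=\frac12+\gamma(x-\frac12)$ on the operating range, with $\gamma=0.1492$.

For $d=1$, we obtain $c=\frac12$, $\ell_m=1-\gamma/6$, and chord midpoints $\frac12+(m-3)/(6-\gamma)$. The plant starts at 13.4 MW. It answers successive high periods with 15.2, 17.2, 19.3, 21.3 and 23.4 MW. It answers successive low periods with 11.7, 9.6, 7.6, 5.5 and 3.5 MW.

| Delay $d$ | Minimax regret, two-level paths | Receding-horizon regret on one path | Bound (5) |
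|---|---|---|---|
| 0 | 21.8 | 39.7 | 225.0 |
| 1 | 167.8 | 206.5 | 306.3 |
| 6 | 832.9 | 832.9 | 900.0 |

Entries are in dollars per billing hour. The receding-horizon column uses the band midpoint as its forecast. Its path is five high periods followed by a low one for $d=1$, and all high otherwise. Allowing the whole band raises the minimax regret by at most 1.9 dollars. For this plant, removing the measurement delay is worth more than changing the policy.

## VI. Conclusion

For a time-invariant WDP with slack water demand, a list computed offline gives the best guarantee against any concave profit target on two-level paths. On the whole band, foresight is worth at most $(1+d/T)^2/16$ of the price spread times the uncertain energy.

Three limitations remain. For a general plant, we determine the minimax regret on the whole band only up to an interpolation error. Bands of unequal width can be enlarged to a common width, which preserves the upper bounds but may lose optimality. Finally, time invariance matters, since a plant that is flexible only in its first period cannot use later observations.

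## Appendix: Mathematical Proofs

### A. Proof of Lemma 1

The function $U$ is a partial maximum of a jointly concave function, so it is concave. Each function $y\mapsto u(q)-P(q-y)$ has slopes in $[\pi^-,\pi^+]$, and hence so does $U$. This gives the properties of $C$.

Put $\widetilde\Pi=\sum_tU(y_t)-P(\sum_ty_t-s)$. Since $P$ is subadditive, dispatching $q(y_t)$ earns at least $\widetilde\Pi$. Since $u\le U$, any feasible dispatch earns at most $\widetilde\Pi$ evaluated at $y_t=q_t$.

Taking $y_t=s/T$ shows that $\Pi^*(s)\ge TU(s/T)$. Jensen's inequality for $u$ and the positive homogeneity of $P$ give the reverse inequality. Finally, $P(z)=\pi^+z+(\pi^+-\pi^-)[-z]^+$ yields
$$\widetilde\Pi=\Pi^*(\underline s)+\pi^+(s-\underline s)-ML(\mathbf x;n).$$
The three claims follow. ∎

### B. Proofs of Theorem 1 and Corollary 1

**1) The chords are ordered.** Let $h'_n=h_n-h_{n-1}$, which is nondecreasing. If $h'_m\ge0$, the minima defining $\alpha_{m-1}$ and $\alpha_m$ occur at the left ends of their windows. If $h'_{m+d}\le0$, they occur at the right ends. Otherwise both windows contain a global minimizer. Applying the same argument to $h_n-n$, we obtain
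$$r_m=[0]_{[h'_m,\,h'_{m+d}]},\qquad \ell_m-r_m=1-[1]_{[h'_m,\,h'_{m+d}]}.$$
Hence $r_m$ is nondecreasing, $\ell_m-r_m$ is nonincreasing, and $0\le\ell_m\le1$.

Call an interval $I$ of length $\ell_m$ *$m$-steep* if $\int_IF\ge r_m$. An equivalent condition is $\int_I(1-F)\le\ell_m-r_m$.

Suppose that $I'$ is $(m+1)$-steep, and that $I$ has length $\ell_m$ and the same left end or the same right end as $I'$. If $I\supseteq I'$, the first condition shows that $I$ is $m$-steep. If $I\subseteq I'$, the second condition does. Therefore both $b_m^0$ and $a_m^0:=b_m^0+\ell_m$ are nondecreasing in $m$.

**2) Where $R_m$ is largest.** We have $R_m-R_{m-1}=C(a_m)-C(b_m)-r_m$. Also, $b\mapsto C(b+\ell_m)-C(b)$ is continuous and nondecreasing. By part 1, there are $0\le m_1\le m_2\le N$ that divide the indices into three classes:

- For $m\le m_1$, we have $a_m^0<c$. Then $a_m=c$ and $R_m\ge R_{m-1}$.
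- For $m_1<m\le m_2$, we have $b_m^0\le c\le a_m^0$. The chord is not moved, and $R_m=R_{m-1}$.
- For $m>m_2$, we have $b_m^0>c$. Then $b_m=c$ and $R_m\le R_{m-1}$.

Thus $R_m=R(h)$ whenever $m_1\le m\le m_2$.

**3) Upper bound.** Consider a two-level path with $m$ high periods among the first $N$. The policy uses $c$ in the first $d$ periods and then $a_1,\dots,a_m,b_{m+1},\dots,b_N$ in some order. By (1), the signals sum to $\sigma_0+\ell_1+\dots+\ell_m=\sigma_m$. Since $m\le n\le m+d$,
$$[n-\sigma_m]^+-h_n\le\max\{-\alpha_m,\,-\beta_m-\sigma_m\}=-\alpha_m .$$
Hence $L-h_n\le R_m\le R(h)$.

For a general path, let $\vartheta$ be uniform on $[0,1)$. The numbers $\lfloor G_k+\vartheta\rfloor$ are the partial sums of a two-level path. On that path, period $k+d$ uses $a_i$ exactly when
$$G_{k-1}<i-\vartheta\le G_k,$$
and it uses $b_i$ exactly when
$$N-k+G_k<i-\vartheta\le N-k+1+G_{k-1}.$$
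So (2) is the expected signal on the rounded path.

The rounded total $\tilde n$ has mean $n$ and takes only the values $\lfloor n\rfloor$ and $\lceil n\rceil$. Since $L$ is jointly convex,
$$L(\mathbf x;n)\le\mathbb E\,h_{\tilde n}+R(h)=\hat h(n)+R(h).$$

**4) The worst-case distribution.** Let $x_t^*$ denote the signals of the list policy. Make the first $m_1$ periods high and the next $N-m_2$ periods low. The policy answers all of these with $c$.

Draw the next $m_2-m_1$ periods one at a time. Suppose that the unused indices are $i,\dots,j$ and that the preceding signal is $x$, with $x=c$ at the first draw. These indices belong to the middle class, where both endpoints are nondecreasing and $b_m\le c\le a_m$. The value $x$ is $c$, or it is $a_{i-1}$ or $b_{j+1}$ from the same class. In each case $b_j\le x\le a_i$.

We can therefore make the period high with a probability $p$ that satisfies
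$$pF(a_i)+(1-p)F(b_j)=F(x). \tag{7}$$
If repeating the outcome of the preceding draw would repeat its signal, we repeat it with probability one. This convention is consistent with (7).

Under this construction, $F(x_t^*)$ is a martingale for the filtration $\mathcal F_t$ generated by $\omega_1,\dots,\omega_{t-d}$. The number $m$ of high periods among the first $N$ lies in $[m_1,m_2]$.

Put $\lambda=F(x_T^*)\in[0,1]$. Given $\mathcal F_T$, choose the last $d$ periods as follows. With probability $\lambda$, let $n$ attain the minimum defining $\beta_m$. Otherwise let $n$ attain the minimum defining $\alpha_m$.

**5) Lower bound.** Let $x_t$ be any deterministic policy, and put $X=\sum_tx_t$. Bound $[n-X]^+$ below by $n-X$ in the first case above and by $0$ in the second. This gives
$$\mathbb E\big[[n-X]^+-h_n\mid\mathcal F_T\big]\ge-\alpha_m+\lambda(\sigma_m-X).$$
Also $C(x_t)\ge C(x_t^*)+F(x_t^*)(x_t-x_t^*)$ and $\sigma_m=\sum_tx_t^*$. Adding these bounds,
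$$\mathbb E[L-h_n]\ge\mathbb E R_m+\sum_t\mathbb E\big[(F(x_t^*)-\lambda)(x_t-x_t^*)\big].$$
The first term equals $R(h)$ by part 2. Each summand vanishes, because $x_t-x_t^*$ is $\mathcal F_t$-measurable and $\mathbb E[\lambda\mid\mathcal F_t]=F(x_t^*)$. For a randomized policy, condition on its independent random seed. This proves Theorem 1.

**6) The corollary.** The regret statements follow from Theorem 1 and Lemma 1. On a unit interval, a convex function with slopes in $[0,1]$ lies within $1/4$ of its chord. If its derivative is $(\gamma/T)$-Lipschitz, it lies within $\gamma/(8T)$. Apply these facts to $H$, whose right derivative is $F(n/T)$. ∎

### C. Proof of Theorem 2

Given a zero-sum list, use Step 3 with $a_i=b_i+1$. On a two-level path the signals sum to $n$, and $L$ equals the left side of (3). This proves sufficiency.

For necessity, suppose that some policy attains $V$. Let $h$ be the greatest convex minorant of $V$, and construct its list. Since $d=0$, we have $\ell_m=1$, $\sigma_0=0$ and $\alpha_m=h_m$. The list is therefore sorted and sums to zero, and the left side of (3) equals $h_n+R_n$. It suffices to show that $R(h)\le0$.

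We claim that the distribution in Appendix B gives probability zero to every total $n$ with $h_n<V_n$. For such a total, $0<n<T$ and $h'_n=h'_{n+1}$. Chords $n$ and $n+1$ then coincide and belong to the same class, so $n\notin\{m_1,m_2\}$.

A path of positive probability with this total must therefore have $m_1<n<m_2$. It uses both $a_n$ and $b_{n+1}$ during the random draws. If $a_n$ comes first, the convention after (7) forces $a_{n+1}$ next, and the total exceeds $n$. If $b_{n+1}$ comes first, the convention forces $b_n$ next, and the total is below $n$. This proves the claim.

For the given policy, we conclude that $R(h)\le\mathbb E[L-h_n]=\mathbb E[L-V_n]\le0$. ∎

### D. Proof of Theorem 3

**1) The plant as a random variable.** Let $\xi\in[0,1]$ satisfy $\mathbb P(\xi\le x)=F(x)$ for $0\le x<1$. Then
$$C(x)\le\mathbb E[x-\xi]^+\qquad\text{for all }x\in\mathbb R. \tag{8}$$
Indeed, equality holds on $[0,1]$, and the slopes of $C$ lie in $[0,1]$ elsewhere. Put
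$$\bar\xi=\mathbb E\xi,\qquad \zeta=\bar\xi-\xi,\qquad D=\mathbb E[\zeta]^+=\tfrac12\mathbb E|\zeta|,\qquad \varphi(\nu)=F(\nu/T).$$
Here and below, the positive part is taken inside the expectation.

**2) A pathwise bound.** Let $[\underline n_t,\overline n_t]$ be the normalized interval of possible totals. The normalized planning total is $\underline n_t+\int_{\underline n_t}^{\overline n_t}(1-\varphi)$, which equals $T\bar\xi$ at $t=0$. Hence (4) gives $x_t=\bar\xi$ for $t\le d$. For $t>d$, it gives
$$x_t=\int_{\underline n_{t-1}}^{\underline n_t}(\bar\xi+\varphi)\,d\nu+\int_{\overline n_t}^{\overline n_{t-1}}(\bar\xi+\varphi-1)\,d\nu,$$
where the two intervals have total length one.

Write $\underline n=\underline n_T$ and $\overline n=\overline n_T=\underline n+d$. Apply Jensen's inequality, then (8), then the identity $\mathbb E[\zeta+\varphi]^+=\varphi+\mathbb E[-\zeta-\varphi]^+$. Summing over $t$ gives
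$$\sum_tC(x_t)\le dD+H(\underline n)+J,$$
where
$$J=\int_0^{\underline n}\mathbb E[-\zeta-\varphi(\nu)]^+d\nu+\int_{\overline n}^T\mathbb E[\zeta-1+\varphi(\nu)]^+d\nu .$$

The signals sum to $\underline n+\int_{\underline n}^{\overline n}(1-\varphi)$. Since $\underline n\le n\le\overline n$,
$$\Big[n-\sum_tx_t\Big]^+\le\int_{\underline n}^n\varphi=H(n)-H(\underline n).$$
Therefore
$$L-H(n)\le dD+J. \tag{9}$$

**3) A variance identity.** Let $\Lambda(\nu)=\mathbb E[\zeta\,\mathbf 1\{\xi\le\nu/T\}]$. Then $\Lambda\le D$, and
$$\int_0^T\Lambda(\nu)\,d\nu=T\,\mathbb E[\zeta(1-\xi)]=T\,\mathbb E\zeta^2 .$$
Define
$$K=\sup_{A_+,A_-}\Big\{\mathbb E\big[\zeta(\mathbf 1_{A_+}-\mathbf 1_{A_-})\big]-\mathbb P(A_+)\mathbb P(A_-)\Big\},$$
where the supremum is over pairs of events. Removing their intersection from both events cannot decrease the expression, so disjoint events suffice.

Each integrand of $J$, plus $\Lambda(\nu)$, is at most $K$:

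- For the first integrand, take $A_+=\{\xi\le\nu/T\}$ and $A_-=\{\zeta<-\varphi(\nu)\}$.
- For the second, take $A_+=\{\zeta>1-\varphi(\nu)\}$ and $A_-=\{\xi>\nu/T\}$, and use $\mathbb E\zeta=0$.

Consequently $J+T\,\mathbb E\zeta^2\le(T-d)K+dD$. With $\delta=d/T$, inequality (9) becomes
$$\frac{L-H(n)}{T}\le(1-\delta)K+\delta\,\mathbb E|\zeta|-\mathbb E\zeta^2. \tag{10}$$

**4) The constant.** Fix disjoint events $A_+$ and $A_-$, and put $W=\mathbf 1_{A_+}-\mathbf 1_{A_-}$. Let $S=1$ if $\zeta\ge0$ and $S=-1$ otherwise, and put $Z=(1-\delta)W+\delta S$. Since $\mathbb E\zeta=0$, completing the square gives $\mathbb E[\zeta Z]-\mathbb E\zeta^2\le\frac14\operatorname{Var}Z$. So the right side of (10) is at most the supremum of
$$\tfrac14\big(\operatorname{Var}Z-4(1-\delta)\,\mathbb P(A_+)\mathbb P(A_-)\big). \tag{11}$$

Let $(W',S',Z')$ be an independent copy of $(W,S,Z)$. We claim that, pointwise,
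$$(Z-Z')^2\le(1-\delta)^2(|W|-|W'|)^2+\delta(S-S')^2+4(1-\delta)\,\mathbf 1\{WW'=-1\}.$$
If $|W|=|W'|$, then $(W-W')^2=4\cdot\mathbf 1\{WW'=-1\}$, and the claim follows from convexity of the square. Otherwise $|W-W'|=1$. In that case equality holds if $S=S'$. If $S\ne S'$, the left side is at most $(1+\delta)^2=(1-\delta)^2+4\delta$, which is the right side.

Taking half the expectation of the claim gives
$$\operatorname{Var}Z-4(1-\delta)\,\mathbb P(A_+)\mathbb P(A_-)\le(1-\delta)^2\operatorname{Var}|W|+\delta\operatorname{Var}S\le\frac{(1-\delta)^2}{4}+\delta=\frac{(1+\delta)^2}{4}.$$
Thus (11) is at most $(1+\delta)^2/16$. Multiplying (10) by $MT$ and applying Lemma 1 proves (5). ∎

### E. Proof of Proposition 1

Let $k=\lceil(T+d)/2\rceil$, so that $d\le k\le T$. Take a linear RODP with normalized operating range $[0,k/T]$ and marginal value $\pi^+-\theta(\pi^+-\pi^-)$, where $0<\theta<1$.

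Compare the all-low path with the path whose last $k$ periods alone are high. Let $X_0$ and $X_1$ be the normalized total consumptions on these paths, or their expectations for a randomized policy. The two regrets are
$$M\theta X_0\qquad\text{and}\qquad M(1-\theta)(k-X_1).$$
The dispatches can differ only in the last $k-d$ periods. Hence $X_1-X_0\le(k-d)k/T$, and
$$X_0+(k-X_1)\ge\frac{k(T+d-k)}{T}=B. \tag{12}$$

With $\theta=\frac12$, one of the two regrets is at least $MB/4$. Subtracting $\epsilon q^2$ from $u$ makes the plant strictly concave and changes all profits uniformly by $O(\epsilon)$. Letting $\epsilon\downarrow0$ proves the first claim.

For small $\epsilon$, the marginal value stays in $(\pi^-,\pi^+)$. By [1, Corollary 2 and Proposition 2], the receding-horizon dispatch with forecast total $\widehat S_t$ then projects
$$\frac{\widehat S_t-\sum_{j<t}q_j}{T-t+1}$$
onto the operating range. Its totals $X_0$ and $X_1$ are therefore independent of $\theta$ and $\epsilon$.

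By (12), either $X_0\ge B/2$ or $k-X_1\ge B/2$. Let $\epsilon\downarrow0$, and then let $\theta\uparrow1$ in the first case or $\theta\downarrow0$ in the second. This proves the second claim. ∎

### F. Proof of Proposition 2

For the regret target, Step 1 gives $b_m^0=(m-\frac12)/T-\frac12$. These numbers sum to zero and lie in $(-\frac12,\frac12)$. So $c=\frac12$ solves (1) without moving any chord, and
$$R(h)=R_0=\frac\gamma2\sum_mb_m^2=\frac{\gamma(T^2-1)}{24T}.$$
Corollary 1 gives the lower bound.

For the upper bound, put $E_t=e_1+\dots+e_t$. Rule (6) reads $x_t-\frac12=(tE_t-(t-1)E_{t-1})/T$, so the signals sum to $n$. They also lie in $[-\frac12,\frac32]$. Summing the identity
$$(te_t+E_{t-1})^2=tE_t^2-(t-1)E_{t-1}^2+t(t-1)e_t^2$$
over $t$, we obtain
$$L-H(n)=\frac\gamma2\Big(\sum_t\big(x_t-\tfrac12\big)^2-\frac{E_T^2}{T}\Big)=\frac{\gamma}{2T^2}\sum_tt(t-1)e_t^2\le\frac{\gamma(T^2-1)}{24T},$$
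because $e_t^2\le\frac14$. ∎
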